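# Dilation Thresholds for Vertical Barrier Models on Finite Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence under the central probability $P_0$ is the standard sufficient condition for dilation in a Vertical Barrier Model (VBM). On a finite partition, however, there may be no non-trivial independent events. We ask how much imprecision makes dilation unavoidable there, when conditioning is by natural extension. Let $m$ be the largest $P_0$-probability of an atom and $\Delta$ the width of the probability intervals that do not touch the barriers. If $m\le 1/200$ and $50m^2\le\Delta\le 1/5$, some event is strictly dilated, whatever $P_0$ is, while for $\Delta\le 4m^2$ there may be none. Our main result is that almost all events follow at nearly the same scale. Draw an event at random, giving equal total weight to each cardinality. The chance that its lower and upper probabilities lie in $[\beta,1-\beta]$, and yet no binary partition strictly dilates it, is at most $C(\beta,\varepsilon)\,m^{2-\varepsilon}/\Delta$. The factor $m^{-\varepsilon}$ cannot be dropped. To dilate all such events, an imprecision of order $m$ is sufficient and in the worst case necessary.

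**Keywords:** Dilation · Vertical Barrier Models · Natural extension · Near-independence · Diophantine approximation

## 1 Introduction

An event $A$ is *dilated* by a partition when its probability interval widens, whichever event of the partition is observed. For neighbourhood models of a precise probability $P_0$, the usual source of dilation is independence. Seidenfeld and Wasserman [12] showed that $P_0$-independence produces dilation in the $\varepsilon$-contamination model, which therefore has dilated events whenever $P_0$ is nonatomic. This model and the Total Variation model were studied further in [5].

Pelessoni and Vicig [10] characterised dilation of a given event by a given partition for coherent Nearly-Linear models. They also proved that $P_0$-independence suffices in their main subfamily, the Vertical Barrier Models (VBM). Coarsening and the extent of dilation were added in [11].

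On a finite partition the sufficient condition may be empty. For instance, a uniform probability on a prime number of atoms has no non-trivial independent events [2] (for exact independence in other discrete spaces, see [7]). A characterisation for given pairs does not say whether any pair satisfies it. So, *how imprecise can a finite VBM be before dilation appears, and before it becomes the rule?* To our knowledge, this has not been asked, even for special VBMs.

We answer in terms of the imprecision $\Delta$ of the model and the largest probability $m$ of an atom. Since the values of $P_0$ may be spaced by $m$, one might expect a threshold of order $m$. This is the right order for dilating *all* events whose intervals stay away from 0 and 1. The first dilated event appears much earlier, at order $m^2$, and for small $m$ almost all events are dilated by $m^{2-\varepsilon}$. These bounds hold for every $P_0$.

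Section 2 recalls VBMs and reduces dilation to a bound on a covariance. The thresholds for some event and for every event are obtained in Sect. 3. Section 4 contains the main result, Proposition 3, on almost all events. In Sect. 5 we show that the exponents are optimal, and that no constant multiple of $m^2$ guarantees dilation of most events. Section 6 concludes the paper.

## 2 Preliminaries

Throughout, $I\!P$ is a finite partition, whose elements $\omega$ are called *atoms*, and $\mathcal A(I\!P)$ is the set of events logically dependent on it. The probability $P_0$ is positive on every atom, and
$$m=\max_{\omega\in I\!P}P_0(\omega).$$
We write
$$\langle A\rangle=\min\{P_0(A),P_0(A^c)\},\qquad \operatorname{Cov}(A,B)=P_0(A\wedge B)-P_0(A)P_0(B).$$
The covariance is additive in each argument, and
$$\operatorname{Cov}(A,B)=P_0(A^c)P_0(A\wedge B)-P_0(A)P_0(A^c\wedge B).\tag{1}$$
If $0\le x\le P_0(F)$, adding the atoms of $F$ one at a time yields a subevent with probability in $[x,x+m]$, and also one with probability within $m/2$ of $x$. We use this without further mention.

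### 2.1 Vertical Barrier Models

**Definition 1.** ([1]) *Let $b>0$, $a\le 0$, $0\le a+b\le 1$ and $c=1-(a+b)$. A* VBM *is given by*
$$\underline P(A)=\max\{bP_0(A)+a,0\}\quad(A\ne\Omega),\qquad \overline P(A)=\min\{bP_0(A)+c,1\}\quad(A\neq\emptyset),$$
*with $\underline P(\Omega)=1$, $\overline P(\emptyset)=0$. We call $\Delta=c-a$ its* imprecision, *and assume $\Delta>0$.*

Thus $\Delta$ is the contamination weight in the $\varepsilon$-contamination model, the loading factor in the Pari-Mutuel Model, and twice the radius in the Total Variation Model. In every VBM, $\underline P(A)$ and $\overline P(A)$ are within $\Delta$ of $P_0(A)$.

Say that $A$ is *interior* if $\underline P(A)>0$ and $\overline P(A)<1$. For $0<\beta<1/2$, say that $A$ is *$\beta$-moderate* if $\underline P(A)\ge\beta$ and $\overline P(A)\le1-\beta$. For an interior $A$ with $P_0(A)=x$,
$$x-\underline P(A)=-a(1-x)+cx,\qquad \overline P(A)-x=-ax+c(1-x).\tag{2}$$
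These two quantities add up to $\Delta$, and each is at least $\Delta\langle A\rangle$.

Conditioning is by natural extension [14]. By [10, Props. 1–3], if $\underline P(B)>0$ then
$$\underline E(A|B)=\frac{\underline P(A\wedge B)}{\underline P(A\wedge B)+\overline P(A^c\wedge B)}.\tag{3}$$
If $\underline P(B)=0$ and $B\ne\emptyset$, then $\underline E(A|B)$ is 1 when $B\Rightarrow A$ and 0 otherwise. Further, $\overline E(A|B)=1-\underline E(A^c|B)$.

### 2.2 Dilation and Covariance

Conditioning partitions $\mathcal B\subset\mathcal A(I\!P)\setminus\{\emptyset\}$ always have at least two events.

**Definition 2.** *$\mathcal B$* dilates *$A$ if*
$$\underline E(A|B)\le\underline P(A)\le\overline P(A)\le\overline E(A|B),\quad\forall B\in\mathcal B,$$
*and does so* strictly *if both outer inequalities are strict for every $B\in\mathcal B$.*

Only interior events can be strictly dilated. Our positive results give strict dilation by a binary partition, while the negative ones exclude even non-strict dilation by any partition.

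The next lemma is the criterion of [10, Props. 6–9], in a form that covers strict dilation and needs no exceptions at the barriers.

**Lemma 1.** *A partition $\mathcal B$ dilates an interior event $A$ iff, for every $B\in\mathcal B$, both $A\wedge B$ and $A^c\wedge B$ are possible and*
$$\underline P(A)\le P_0(A|B^c)\le\overline P(A).\tag{4}$$
*The same holds for strict dilation, with strict inequalities in (4).*

*Proof.* If $B\Rightarrow A$ or $B\Rightarrow A^c$, the conditional interval is $\{1\}$ or $\{0\}$, and dilation fails. Otherwise, put
$$t=\underline P(A),\qquad u=bP_0(A\wedge B)+a,\qquad v=\overline P(A^c\wedge B).$$
Since $v\le\overline P(A^c)<1$, we have $v=bP_0(A^c\wedge B)+c>0$. Whether or not $\underline P(B)=0$, it holds that $\underline E(A|B)=u^+/(u^++v)$, where $u^+=\max\{u,0\}$. Hence $\underline E(A|B)-t$ has the sign of $(1-t)u-tv$.

Now $u=t-bP_0(A\wedge B^c)$ and $v=1-t-bP_0(A^c\wedge B^c)$, so
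$$(1-t)u-tv=bP_0(B^c)\bigl(t-P_0(A|B^c)\bigr).$$
This settles the lower probability. For the upper one, replace $A$ with $A^c$. □

**Lemma 2.** *If $A$ is interior and $|\operatorname{Cov}(A,B)|<\Delta\langle A\rangle\langle B\rangle$, then $\{B,B^c\}$ strictly dilates $A$.*

*Proof.* Both $P_0(A|B)$ and $P_0(A|B^c)$ differ from $P_0(A)$ by at most $|\operatorname{Cov}(A,B)|/\langle B\rangle<\Delta\langle A\rangle$. By (2), they lie strictly between $\underline P(A)$ and $\overline P(A)$. In particular they are neither 0 nor 1, and Lemma 1 applies. □

## 3 Dilation of Every Event and of Some Event

The linear scale is reached by simple rounding.

**Proposition 1.** *In a VBM, every interior event $A$ with $\Delta\langle A\rangle>2m$ is strictly dilated by a binary partition. In particular, this holds for all $\beta$-moderate events if $\Delta>2m/\beta$.*

*Proof.* Choose $B$ with $P_0(A\wedge B)$ within $m/2$ of $P_0(A)/2$, and $P_0(A^c\wedge B)$ within $m/2$ of $P_0(A^c)/2$. By (1), $|\operatorname{Cov}(A,B)|\le m/2$. Since $A$ is interior, $\Delta<1$, so the hypothesis gives $m<1/4$. Hence $\langle B\rangle\ge 1/2-m>1/4$, and Lemma 2 applies. □

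To do better, we use differences between atoms, an idea familiar from number partitioning [8]. A *couple* consists of two atoms, a heavy one and a light one, and its *gap* is the non-negative difference of their probabilities. The light member may be a fictitious atom of probability 0, which is ignored when forming events. A couple *lies in* an event if its real atoms do.

**Proposition 2.** *Let a VBM have $m\le 1/200$ and $50m^2\le\Delta\le 1/5$. Then some event $A$ with $\langle A\rangle\ge0.22$ is strictly dilated by a binary partition.*

*Proof.* Choose an event $F$ with $f=P_0(F)\in[5m,6m]$, and a subevent $F'$ whose probability $f'$ is within $m/2$ of $f/2$.

List the atoms outside $F$ by decreasing probability, and couple the first with the second, the third with the fourth, and so on, ending with a fictitious atom if needed. The sum $G$ of the gaps is at most $m$. Let $B$ consist of $F$ and all the light members. Then
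$$s:=P_0(B)-P_0(B^c)=f-G\in[4m,6m].$$

Now reorder the couples by non-decreasing gap. Let $\mu_k$ be the total probability and $G_k$ the total gap of the first $k$ couples, and let $A_k$ be the union of these couples with $F'$. By (1), with the two events exchanged,
$$2\operatorname{Cov}(A_k,B)=(1-s)f'-G_k-s\mu_k.\tag{5}$$
This is positive for $k=0$, and equals $(1-s)(f'-f)<0$ for the last index. Let $k$ be the first index where it is non-positive.

We first locate $A_{k-1}$ and $A_k$. From (5),
$$s\mu_{k-1}<f'\le s/2+m,\qquad s\mu_k\ge f'-G-sf'\ge s/2-m-sf'.$$
As $s\ge4m$, we get $\mu_{k-1}<3/4$ and $P_0(A_k)=\mu_k+f'\ge1/4$. A couple has probability at most $2m$, and $f'\le3.5m$. Hence both events have probability in
$$[1/4-2m,\;3/4+5.5m]\subset[0.22,0.78].$$

The couples from the $k$-th onwards have total probability at least $1/4-6m\ge0.22$, so there are at least $0.11/m$ of them. Their gaps add up to at most $m$, and the $k$-th gap is the smallest among them. It is therefore below $9.1m^2$.

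Thus (5) changes by at most $9.1m^2+6m\cdot2m=21.1m^2$ from $k-1$ to $k$. One of $A_{k-1}$, $A_k$, call it $A$, then satisfies $|\operatorname{Cov}(A,B)|<5.3m^2$. It is interior because $\Delta\le1/5$. Finally, $\langle B\rangle\ge0.485$, so
$$\Delta\langle A\rangle\langle B\rangle\ge50\cdot0.22\cdot0.485\,m^2>5.3m^2,$$
and Lemma 2 applies. □

## 4 Dilation of Almost All Events

The event in Proposition 2 was built for the purpose. We now consider an event drawn at random.

**Definition 3.** *The* random event *$A$ is obtained by drawing $p$ uniformly from $[0,1]$ and then including each atom independently with probability $p$. We write $\Pr$ and $\mathbb E$ for its law and expectation, and put $X=P_0(A)$.*

Equivalently, the number of atoms of $A$ is uniformly distributed, and events of the same cardinality are equally likely. This is the mixture underlying Owen's formula for the Shapley value [9]. Since $\sum_\omega P_0(\omega)^2\le m$, Hoeffding's inequality [6] gives
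$$\Pr\{|X-p|>t\}\le2\exp(-2t^2/m).\tag{6}$$
So, for small $m$, all levels of probability are represented about equally.

Three lemmas are needed. The first two show that $X$ is rarely too close to a fraction with small denominator. The use of the characteristic function to this end is in the spirit of Halász [3]. Below, $\|x\|$ is the distance from $x$ to the nearest integer, and $C$ is a constant that may change from line to line.

**Lemma 3.** *Let $m\le1/2$ and $\varphi(\xi)=\mathbb E\,e^{2\pi i\xi X}$. For an absolute constant $C$ and every $Y\ge1$,*
$$\sum_{1\le l\le Y}|\varphi(l)|\le C(1+Ym)\log(1/m),$$
*where $l$ ranges over the integers.*

*Proof.* Put
$$z_\omega=e^{2\pi i\xi P_0(\omega)}-1,\qquad d_\omega=-\operatorname{Re}z_\omega\in[0,2],\qquad Z(\xi)=\sum_\omega z_\omega,\qquad D=\sum_\omega d_\omega.$$
Then $|z_\omega|^2=2d_\omega$ and $D\le|Z(\xi)|$. Moreover $\varphi(\xi)=\int_0^1f(p)\,dp$, where $f(p)=\prod_\omega(1+pz_\omega)$.

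(a) We show that $|Z(\xi)\varphi(\xi)|\le9$. From $|1+pz_\omega|^2=1-2p(1-p)d_\omega$ we get $|1+pz_\omega|\le e^{-p(1-p)d_\omega}$. Consequently,
$$|Zf(p)-f'(p)|=\Bigl|\,p\sum_\omega z_\omega^2\prod_{\omega'\neq\omega}(1+pz_{\omega'})\Bigr|\le2\sqrt e\,pD\,e^{-p(1-p)D}.$$
By symmetry about $p=1/2$, the integral of the right-hand side over $[0,1]$ is
$$\sqrt e\,D\int_0^1e^{-p(1-p)D}dp\le 2\sqrt e\,D\int_0^{1/2}e^{-pD/2}dp\le4\sqrt e.$$
As $|f(0)|=|f(1)|=1$, it follows that $|Z\varphi|\le2+4\sqrt e<9$.

(b) Suppose that $|Z(\xi)|,|Z(\xi')|\le t$ and $0\le\xi-\xi'\le1/(4m)$. We show that $\xi-\xi'\le t$. Writing $z'_\omega$ for the terms at $\xi'$,
$$Z(\xi-\xi')=Z(\xi)+\overline{Z(\xi')}+\sum_\omega z_\omega\overline{z'_\omega}.$$
By Cauchy–Schwarz the last sum has modulus at most $2t$, so $|Z(\xi-\xi')|\le4t$. On the other hand, $\sin y\ge2y/\pi$ on $[0,\pi/2]$ gives $\operatorname{Im}Z(\xi-\xi')\ge4(\xi-\xi')$. The claim follows.

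By (b), among the integers of an interval of length $1/(4m)$, the $j$-th smallest value of $|Z|$ is at least $j-1$. By (a) and $|\varphi|\le1$, these integers contribute at most $1+9\sum_{1\le j\le1/(4m)}1/j\le C\log(1/m)$. Finally, $[1,Y]$ is covered by at most $1+4Ym$ such intervals. □

**Lemma 4.** *Let $\gamma>0$, $m\le\kappa\le1/2$ and $1\le Q\le1/m$. Then, with $C$ depending only on $\gamma$,*
$$\Pr\{\|kX\|<\kappa/k\text{ for some integer }1\le k\le Q\}\le Cm^{-\gamma}(\kappa+Qm).$$

*Proof.* Let $S\le Q$ be a power of 2, and consider $S\le k<2S$. Put $\eta=\kappa/S$ and $N=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$. The Fejér kernel
$$\sum_{|h|<N}(1-|h|/N)e^{2\pi ihx}$$
is non-negative, and is at least $4N/\pi^2$ when $\|x\|\le\eta$. Hence
$$\Pr\{\|kX\|<\eta\}\le\pi^2\eta\Bigl(1+2\sum_{1\le h<N}|\varphi(hk)|\Bigr).$$

Here $hk\le S/\eta\le m^{-3}$. The number of divisors of an integer $l$ is $O_\theta(l^\theta)$ for every $\theta>0$ [4], so each value of $hk$ occurs at most $Cm^{-\gamma/2}$ times. Summing over $k$ and using Lemma 3, we obtain the bound
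$$\pi^2\kappa+Cm^{-\gamma/2}\,\eta\,(1+Sm/\eta)\log(1/m)\le Cm^{-\gamma/2}(\kappa+Qm)\log(1/m).$$
It remains to sum over the at most $1+\log_2(1/m)$ values of $S$. □

The third lemma is deterministic. At any scale $\delta$, an event of appreciable probability contains either many small gaps or many almost identical ones.

**Lemma 5.** *Let $m^2\le\delta\le m$, $K\ge1$, $P_0(R)\ge\sigma\ge2Km$ and $H=1+\log(1/m)$. There are disjoint couples lying in $R$, with gaps $g_1,\dots,g_M$, such that one of the following holds:*

*(a) $g_i\le\delta$ for all $i$, and $\sum_ig_i\ge K\delta$;*

*(b) for some $s\in[\delta,m]$, $\ \sum_i|g_i-s|\le K\delta$ and $M\ge\dfrac{\sigma s}{4Hm^2}$.*

*Proof.* Put an atom of $R$ in class $l\ge0$ if its probability belongs to $]l\delta,(l+1)\delta]$. Couple each atom of class 0 with a fictitious one. In each other class, couple the heaviest atom with the lightest, the second heaviest with the second lightest, and so on.

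All gaps are at most $\delta$. In class 0 they add up to the probability of the class. In a class $l\ge1$ they add up to $\sum_\omega|P_0(\omega)-x_l|$, where $x_l$ is a median of the probabilities in that class. If the grand total is at least $K\delta$, (a) holds.

Otherwise, class 0 has probability below $K\delta\le\sigma/2$, so the remaining classes contain at least $\sigma/(2m)$ atoms. Keep only the odd ones or only the even ones, so as to retain at least $\sigma/(4m)$ atoms. Their medians are at distance at least $\delta$ from each other and from 0.

Let $M_1\ge M_2\ge\dots$ be the sizes of the retained classes. There are at most $1/m$ of them, and $\sum_{r\le1/m}1/r\le H$. Hence $M_r\ge\sigma/(4mHr)$ for some $r$.

Among 0 and the medians of the $r$ largest classes, two points are at a distance $s$ with $\delta\le s\le m/r$. Couple $M=M_r$ atoms of the upper class with as many atoms of the lower class, or with fictitious atoms if the lower point is 0. Then $\sum_i|g_i-s|$ is at most the total deviation from the medians, which is below $K\delta$. Since $1/r\ge s/m$, (b) holds. □

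We can now prove the main result.

**Proposition 3.** *For $0<\beta<1/2$ and $0<\varepsilon<1$ there is a constant $C=C(\beta,\varepsilon)$ such that, in every VBM on a finite partition,*
$$\Pr\{A\text{ is }\beta\text{-moderate and no binary partition strictly dilates it}\}\le C\,\frac{m^{2-\varepsilon}}{\Delta}.\tag{7}$$

*Proof.* We may assume $\Delta\le1$, or there are no moderate events. Enlarging $C$, we may also assume that $\Delta\ge m^{2-\varepsilon}$ and that $m$ is as small as we wish in terms of $\beta,\varepsilon$. Put
$$\gamma=\frac\varepsilon5,\quad L=m^{-\gamma},\quad\sigma=\frac{\beta}{20\lceil1/\gamma\rceil},\quad\delta_j=\frac{\beta^2\Delta}{4}L^j,\quad T=\frac{\delta_0}{m^2}.$$
Then $T\ge\beta^2L^5/4\ge L^4$. Let $J$ be the first index $j\geq0$ with $\delta_j\ge m$, so that $J\le\lceil1/\gamma\rceil$.

Choose disjoint events $R_0,\dots,R_{J-1}$ with probabilities in $[\sigma,2\sigma]$. Their union $R$ has $P_0(R)\le\beta/10$. Apply Lemma 5 to each $R_j$, with $\delta=\delta_j$ and $K=L^2$. All these choices are made before $A$ is drawn.

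If $J=0$, only Step 3 below is needed, and it applies to every $\beta$-moderate event. In Steps 1 and 2 we therefore assume $J\ge1$, so that $T<1/m$.

*Step 1: typical events.* Put $\kappa=L^3/T$ and $Q=2/(Tm)$. Call $A$ *typical* if:

(i) $\|kX\|\ge\kappa/k$ for all integers $1\le k\le Q$;

(ii) in each $R_j$ of type (a), the gaps of the couples lying in $A$ add up to at least $\beta^2L^2\delta_j/8$;

(iii) in each $R_j$ of type (b), at least $\beta^2M/8$ of the $M$ couples lie in $A$, and at least $\beta^2M/8$ lie in $A^c$.

By Lemma 4, (i) fails with probability at most $CL(\kappa+Qm)\le CL^4/T$.

By (6), the probability that $A$ is $\beta$-moderate while $p\notin[\beta/2,1-\beta/2]$ is at most $2e^{-\beta^2/(2m)}$. Given $p$ in that interval, the couples lie in $A$ independently, each with probability at least $\beta^2/4$. The same is true for $A^c$.

Recall Chernoff's bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. In type (b) we have $M\ge\sigma T/(4H)\ge L^2$. Hence each of the at most $2J$ requirements in (ii) and (iii) fails with conditional probability at most $e^{-\beta^2L^2/32}$.

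These exponential terms are $O(m^2)$, hence $O(1/T)$. Altogether, $A$ is $\beta$-moderate and not typical with probability at most $CL^4/T\le Cm^{2-\varepsilon}/\Delta$. It remains to show that every $\beta$-moderate typical $A$ is strictly dilated. Fix one, and note that $\beta\le X\le1-\beta$.

*Step 2: switches.* A *switch* is a pair $(U,V)$ of disjoint events, and its *gain* is $|\operatorname{Cov}(A,U)-\operatorname{Cov}(A,V)|$. We claim that each $R_j$ contains disjoint switches whose gains are at most $\delta_j$ and add up to at least $\delta_{j+1}=L\delta_j$. Write $\delta=\delta_j$.

In type (a), each couple lying in $A$ is a switch with gain $(1-X)g_i\le\delta$, by (1). By (ii), the total gain is at least $\beta^3L^2\delta/8\ge L\delta$.

In type (b), Dirichlet's approximation theorem [4] gives an integer $1\le k\le2s/\delta$ with $\|kX\|\le\delta/(2s)$. Since $2s/\delta\le Q$, condition (i) applies, and
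$$\kappa\delta/2\le s\|kX\|\le\delta/2.\tag{8}$$
Let $q\in\{0,\dots,k\}$ be an integer nearest to $kX$. Form disjoint bundles, each made of $q$ couples lying in $A$ and $k-q$ couples lying in $A^c$. By (iii) and Lemma 5, we can form at least
$$\frac{\beta^2M}{8k}-1\ge\frac{\beta^2\sigma T}{64H}-1$$
of them.

In a bundle, let $U$ be the union of the heavy members and $V$ the union of the light ones. By (1),
$$\operatorname{Cov}(A,U)-\operatorname{Cov}(A,V)=s\bigl(q(1-X)-(k-q)X\bigr)+\rho=s(q-kX)+\rho,$$
where $|\rho|$ is at most the sum of $|g_i-s|$ over the bundle. The errors $|\rho|$ thus add up to at most $L^2\delta$.

Discard the bundles with $|\rho|>\delta/2$, which number at most $2L^2$. By (8), the others have gain at most $\delta$. Their total gain is at least
$$\Bigl(\frac{\beta^2\sigma T}{64H}-1-2L^2\Bigr)\frac{\kappa\delta}2-L^2\delta\ \ge\ \Bigl(\frac{\beta^2\sigma L^3}{128H}-3L^2\Bigr)\delta\ \ge\ L\delta.$$
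The last inequality holds for small $m$, because $H$ is only logarithmic in $1/m$. This proves the claim.

*Step 3: construction of $B$.* From each switch, put into $B$ the member having the smaller covariance with $A$. Add a subevent of $A\wedge R^c$ whose probability is within $m/2$ of $X/2$. At this stage, by (1),
$$\operatorname{Cov}(A,B)\ge\frac{X(1-X)}2-\frac m2-\frac{X\beta}{10}\ge\frac{2\beta^2}{5}-\frac m2>0.$$
Adding the whole of $A^c\wedge R^c$ would give instead
$$\operatorname{Cov}(A,B)\le-\frac{X(1-X)}2+\frac m2+\frac\beta{10}\le-\frac\beta4+\frac m2+\frac\beta{10}<0.$$
Each atom lowers the covariance by at most $m$. Adding the atoms of $A^c\wedge R^c$ one at a time, we can therefore stop with $\operatorname{Cov}(A,B)\in[-m,0]\subset[-\delta_J,0]$.

Now let $j$ run from $J-1$ down to 0, and suppose the covariance is in $[-\delta_{j+1},0]$. As long as it is below $-\delta_j$, take an unused switch in $R_j$ and replace its member in $B$ with the other one. Each replacement raises the covariance by at most $\delta_j$, and the available total is at least $\delta_{j+1}$. So the process stops in $[-\delta_j,0]$.

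In the end, $|\operatorname{Cov}(A,B)|\le\delta_0=\beta^2\Delta/4$. Moreover, $P_0(A\wedge B)$ is within $m/2+\beta/10$ of $X/2$. Hence both $A\wedge B$ and $A\wedge B^c$ have probability at least $\beta/3$, and
$$\Delta\langle A\rangle\langle B\rangle\ge\beta^2\Delta/3>\delta_0.$$
Lemma 2 completes the proof. □

**Corollary 1.** *Fix $0<\varepsilon<1$, and consider a sequence of VBMs with $m\to0$, $\Delta\to0$ and $\Delta\ge m^{2-\varepsilon}$. The probability that the random event is strictly dilated by a binary partition tends to 1.*

*Proof.* For fixed $\beta$, by (6) and $\Delta\to0$, the probability that $A$ is $\beta$-moderate tends to $1-2\beta$. Apply Proposition 3 with $\varepsilon/2$ in place of $\varepsilon$, and then let $\beta\to0$. □

## 5 Models that Resist Dilation

We now show that the preceding bounds are close to optimal. The constructions involve $a$ and $c$ only through $\Delta$. They therefore apply separately to the $\varepsilon$-contamination, Pari-Mutuel and Total Variation models.

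**Proposition 4.** *Let $P_0$ be uniform on $n$ atoms. Let $A$ be an interior event with $i$ atoms, and suppose $ij\equiv1\pmod n$ with $1\le j<n$. If some partition dilates $A$, then*
$$\Delta\ge\frac1{j(n-j)}.\tag{9}$$

*Proof.* Let $\mathcal B$ dilate $A$. For $B\in\mathcal B$, $P_0(A|B^c)$ is a fraction with denominator below $n$, so it differs from the irreducible fraction $i/n$. The covariances $\operatorname{Cov}(A,B)$ are thus non-zero, and they add up to 0. By Lemma 1, $[\underline P(A),\overline P(A)]$ contains fractions with denominator below $n$ on both sides of $i/n$.

Write $ij-1=dn$. Then
$$\frac dj<\frac in<\frac{i-d}{n-j},\qquad (i-d)j-d(n-j)=1.$$
The outer fractions are Farey neighbours, so any fraction strictly between them has denominator at least $j+(n-j)=n$ [4]. Hence $[\underline P(A),\overline P(A)]$ contains both of them, and their distance is $1/(j(n-j))$. □

*Example 1.* Let $P_0$ be uniform on a prime number $n\ge5$ of atoms, so that $m=1/n$.

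(a) If $\Delta\le4m^2$, every event other than $\emptyset,\Omega$ is interior. None of them is dilated, because $j(n-j)<n^2/4$. Thus the constant 50 in Proposition 2 cannot be lowered to 4.

(b) If $\Delta\le m/2$, an event with $(n+1)/2$ atoms is $\frac14$-moderate. Here $j=2$, and (9) shows that it is not dilated. So the order $m$ in Proposition 1 is optimal.

(c) Let $\Delta=Tm^2$ with $1\le T\le n^{1/3}$. By (9), an interior event with $j<n/T$ is not dilated. For intervals of integers $I,I'\subset[1,n-1]$, the number of solutions of $ij\equiv1\pmod n$ in $I\times I'$ is $|I||I'|/n+O(n^{1/2+o(1)})$. This is a classical consequence of Weil's bound for Kloosterman sums, see [13]. Hence $(1/3+o(1))\,n/T$ cardinalities $i\in[n/3,2n/3]$ have $j<n/T$.

For large $n$, the random event is therefore $\frac14$-moderate and undilated with probability at least $m^2/(4\Delta)$. In the range $m^2\le\Delta\le m^{5/3}$, the bound (7) is optimal up to the factor $m^{-\varepsilon}$.

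It is natural to ask whether this factor is an artefact of the proof. It is not: the models most resistant to widespread dilation are far more resistant than any fixed multiple of $m^2$ allows for. A perturbed uniform probability on a number of atoms with many prime factors shows this.

**Proposition 5.** *For all $T,\eta>0$ there is a VBM with $m<\eta$ and $\Delta=Tm^2$ in which the random event is dilated by some partition with probability below $\eta$.*

*Proof.* Fix $0<\beta<\min\{\eta,1\}/8$ and $K>T/\beta$. Let $n$ be the product of the primes up to $y$, with $y$ large, and put $\theta=K/n\le1$. Take $n$ ordinary atoms of probability $m=1/(n+\theta)$ and one further atom $\omega_*$ of probability $\theta m$.

The number $i$ of ordinary atoms in $A$ is uniform on $\{0,\dots,n\}$. Consider the conditions
$$2\beta n\le i\le(1-2\beta)n,\qquad\gcd(i,n)\ge2K.\tag{10}$$
The second holds whenever a prime $\ell\in\,]2K,y]$ divides $i$. The product of the factors $1-1/\ell$ over these primes tends to 0 as $y\to\infty$. Hence (10) fails with probability at most $4\beta+o(1)<\eta$.

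We show that no event satisfying (10) is dilated. Both (10) and dilation are invariant under complementation, so assume $\omega_*\Rightarrow A^c$. Then $x=P_0(A)=im\in[\beta,1-2\beta]$, and $A$ is interior for large $y$. Moreover,
$$\frac in-x=\frac{xK}{n^2}.$$

In any partition, let $B$ be the event containing $\omega_*$. Since $B^c$ consists of ordinary atoms, $P_0(A|B^c)=d/j$ for integers $d$ and $1\le j\le n$. Either $d/j=i/n$, or
$$\Bigl|\frac dj-\frac in\Bigr|\ge\frac{\gcd(i,n)}{jn}\ge\frac{2K}{n^2}.$$
In both cases $|P_0(A|B^c)-x|\ge\beta K/n^2>Tm^2=\Delta$. This violates (4). □

In particular, (7) fails for $\varepsilon=0$, whatever the constant. Indeed, for small $\eta$ the models of Proposition 5 make its left-hand side close to $1-2\beta$, while its right-hand side would be $C/T$ with $T$ arbitrary.

## 6 Conclusions

For finite VBMs with small atoms and small imprecision, the worst case over $P_0$ has three scales. Some event is strictly dilated at $\Delta$ of order $m^2$. Almost all events are by $m^{2-\varepsilon}$, though not necessarily at any constant multiple of $m^2$. All moderate events are at order $m$. Thus the absence of exact independence protects against dilation only when the imprecision is far below the probability of the largest atom. For example, if no atom exceeds $10^{-3}$, a contamination weight of $5\cdot10^{-5}$ already produces strict dilation.

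Some questions remain open. The best constant in Proposition 2 lies between 4 and 50, and we have not determined it, nor the true size of the factor $m^{-\varepsilon}$ in (7). Our random event weighs all cardinalities equally. We have not proved an analogue of Proposition 3 for the counting measure on $\mathcal A(I\!P)$, which concentrates on events of probability near $1/2$.
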